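\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Near-optimal stability of barycentric interpolation\\ at well-spaced nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present new weights for the second barycentric formula. For any $n+1$ real nodes and any degree $1\le d\le n$ with $n-d$ even, they give an interpolant that has no real poles and reproduces polynomials of degree $d$. For well-spaced nodes and fixed $\eta>0$, we prove that its Lebesgue constant is at most $O(\ln n)$ times that of any linear method which reproduces degree $\lceil(1+\eta)d\rceil$. At equally spaced nodes the weights are explicit and the Lebesgue constant is at most $7(2+\ln n)$ for $d\le 1+\sqrt n/2$, whereas that of the Floater--Hormann interpolants grows exponentially with $d$. The barycentric formula thus converges root-exponentially at these nodes, for analytic functions, with a logarithmic Lebesgue constant.
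\end{abstract}

\section{Introduction}

Since the work of Salzer \cite{SALZER}, polynomial interpolants at the Chebyshev points have been evaluated by the \emph{second barycentric formula}
\begin{equation}\label{main}
b(t;f):=\sum_{i=0}^n\frac{w_if(x_i)}{t-x_i}\bigg/\sum_{i=0}^n\frac{w_i}{t-x_i}.
\end{equation}
The formula interpolates $f$ at any nodes $-1=x_0<x_1<\dots<x_n=1$, for any nonzero real weights $w_i$, and it takes $O(n)$ operations. It is a polynomial when the weights are
\[
\lambda_i:=1/\ell'(x_i),\qquad\text{where}\qquad \ell(t):=\prod_{i=0}^n(t-x_i).
\]
Its sensitivity to noise and rounding is measured by the \emph{Lebesgue constant} $\Lambda$, the norm of the map $(f(x_0),\dots,f(x_n))\mapsto b(\cdot\,;f)$ in the maximum norms.

Mascarenhas \cite{MASC} observed that in practice the nodes are rounded, so that Salzer's weights no longer match them. He showed that the resulting rational function can still be evaluated in a backward stable way, because its denominator is a sum of terms of one sign. He left aside the question of how well this function approximates $f$. Behind this lies a general problem. \emph{If the nodes are imposed on us, how accurate and how stable can we make \eqref{main} by choosing the weights?}

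The known answers sacrifice one of the two properties. Berrut's weights $(-1)^i$ \cite{BERRUT} give $\Lambda=O(\ln n)$ at well-spaced nodes \cite{BOS,SIDON}, but they reproduce only polynomials of degree at most one in general. With Salzer's weights the convergence is geometric at conformal images of the Chebyshev points \cite{BBN}, which are special nodes. Floater and Hormann \cite{FH} reproduce any degree $d$, but at equally spaced nodes their interpolant with parameter $d$ satisfies \cite{BOSK}
\begin{equation}\label{fhBound}
\frac{2^{d-2}}{d+1}\ln\Big(\frac nd-1\Big)\le\Lambda\le 2^{d-1}(2+\ln n).
\end{equation}
To keep $\Lambda$ below a power of $\ln n$ one must then take $d=O(\ln\ln n)$. G\"uttel and Klein \cite{GK} obtained fast convergence by accepting this exponential growth. Klein \cite{KLEIN} proposed to remove it by extrapolating the data, but Camargo and Mascarenhas \cite{CM} showed that it returns once the extrapolation is taken into account. The variants in \cite{MASON,TVB} are not of the form \eqref{main}. Weights that minimize $\Lambda$ were studied numerically in \cite{BM}, and \cite{ZX} analyzes $\Lambda$ by potential theory.

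Some loss is unavoidable. Let $\PP_d$ be the real polynomials of degree at most $d$ and $\|\cdot\|$ the maximum norm on $[-1,1]$. Every linear method that uses the values $f(x_i)$ and reproduces $\PP_d$ has norm at least
\begin{equation}\label{defB}
B_d:=\max\{\|p\| : p\in\PP_d,\ |p(x_i)|\le1\text{ for all }i\}.
\end{equation}
This quantity underlies the theorem of Platte, Trefethen and Kuijlaars \cite{PTK}: from equally spaced samples, no stable method converges faster than root-exponentially for analytic functions. Polynomial least squares reaches that rate, and \cite{APS} extends this theory to other nodes. To our knowledge, no formula \eqref{main} had been proved to reach it stably; see the survey in \cite{HT}.

In this article we show that, at well-spaced nodes, \eqref{defB} is essentially the only obstruction. We take the denominator of the interpolant to be a sum of squares of orthogonal polynomials, and we prove that
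\[
\Lambda\le C\,B_{\lceil(1+\eta)d\rceil}\,\ln n ,
\]
where $C$ depends only on $\eta>0$ and on the spacing constant of the nodes. This holds whether $B_d$ is bounded or exponentially large. It follows that, for analytic functions, \eqref{main} nearly matches every method that uses the same samples, including nonlinear methods and methods that do not interpolate.

Section \ref{secMain} defines the weights and states the main results. Section \ref{secLimits} compares them with other methods and explains what cannot be improved. Section \ref{secEnd} lists open questions, and the proofs are in the appendix. Throughout, $n\ge2$.

\section{The stability of the new weights}\label{secMain}

It is well known that the choice $w_i=\lambda_iq(x_i)$, with $q\in\PP_n$, turns \eqref{main} into a rational function with denominator $q$ (see \cite{BM}). If $q$ is positive there are no real poles, and if it has degree $n-d$ then $\PP_d$ is reproduced. For stability we would also like $q$ to follow the size of $|\ell|$, which may vary exponentially along the interval.

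Let $p_0,\dots,p_n$ be the orthonormal polynomials for the inner product
\begin{equation}\label{inner}
\langle p,\tilde p\rangle:=\sum_{i=0}^n|\lambda_i|\,p(x_i)\,\tilde p(x_i).
\end{equation}
Given $1\le d\le n$ with $n-d$ even, we define
\begin{equation}\label{weights}
m:=\frac{n-d}2,\qquad q_m(t):=\sum_{k=0}^mp_k(t)^2,\qquad w_i:=\lambda_i\,q_m(x_i).
\end{equation}
Since $1/q_m$ is a Christoffel function, we call these the \emph{Christoffel weights of degree $d$}. They do not depend on $f$, and the three-term recurrence yields them in $O(n^2)$ arithmetic operations. The inner product \eqref{inner} is familiar from persymmetric Jacobi matrices \cite{DBG}, and the identity \eqref{dual} below is an instance of the duality of discrete orthogonal polynomials \cite{BORODIN}.

\begin{lem}\label{lemBasic}
Consider arbitrary nodes. If $q\in\PP_{n-d}$ is positive on $\RR$ and $w_i=\lambda_iq(x_i)$, then \eqref{main} has no real poles, interpolates $f$ and reproduces $\PP_d$. Moreover,
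\begin{equation}\label{dual}
|\lambda_i|\big(q_k(x_i)+q_{n-1-k}(x_i)\big)=1\qquad\text{for }0\le k\le n-1 .
\end{equation}
In particular, the Christoffel weights satisfy $|w_i|\le1/2$, with equality when $d=1$.
\end{lem}

The family therefore joins Berrut's interpolant ($d=1$) to the polynomial one ($d=n$), as the Floater--Hormann family does. Table \ref{tab} shows that the two families differ in between.

\begin{table}[ht]
\centering
\caption{Exact values of $|w_0|,\dots,|w_3|$, up to a common factor, at eight equally spaced nodes. Here $|w_{7-i}|=|w_i|$, and both formulae in a row reproduce $\PP_d$.}
\label{tab}
\begin{tabular}{c|c|c}
\hline\hline
$d$ & Christoffel weights & Floater--Hormann, parameter $d-1$\\
\hline
1 & 64, 64, 64, 64 & 1, 1, 1, 1\\
3 & 29, 59, 49, 55 & 1, 3, 4, 4\\
5 & 8, 32, 48, 40 & 1, 5, 11, 15\\
7 & 1, 7, 21, 35 & 1, 7, 21, 35
\end{tabular}
\end{table}

The difference grows quickly with $d$. For $n=10^4$ and $d=50$, the bound \eqref{fhBound} with parameter $49$ gives $\Lambda>10^{13}$. Theorem \ref{thmEqui} below gives $\Lambda<79$ for the Christoffel weights.

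\subsection{Formal results regarding well-spaced nodes}

Let $h_j$ be the larger of the gaps adjacent to $x_j$, and let $h:=\max_jh_j$. For $\kappa\ge1$, we say that the nodes are \emph{$\kappa$-well-spaced} if
\begin{equation}\label{ws}
|x_i-x_j|\ge\frac{|i-j|}{\kappa}\,h_j\qquad\text{for all }i\text{ and }j.
\end{equation}
This is the notion of Bos, De Marchi, Hormann and Sidon \cite{SIDON}, written with a single constant. Equally spaced nodes, quasi-equidistant nodes and the Chebyshev points satisfy it with $\kappa$ independent of $n$.

\begin{thm}\label{thmMain}
Suppose that the nodes are $\kappa$-well-spaced, $1\le d\le D\le n$ and $n-d$ is even. Then the Christoffel weights of degree $d$ satisfy
\begin{equation}\label{mainBound}
B_d\le\Lambda\le C\Big(\frac{D}{D-d+1}\Big)^{a}B_D\,\ln n ,
\end{equation}
where $a=2\lceil\kappa\rceil+4$ and $C$ depends only on $\kappa$.
\end{thm}

The parameter $D$ appears only in the estimate, and $D=\lceil(1+\eta)d\rceil\le n$ gives the bound in the introduction. To turn \eqref{mainBound} into a rate of convergence, let $E_d(f)$ be the distance from $f$ to $\PP_d$. For $\rho>1$, let $\mathcal A_\rho$ be the functions that are real on $[-1,1]$ and analytic and bounded in the open Bernstein ellipse with parameter $\rho$. We write $\|f\|_\rho$ for the supremum of $|f|$ in that ellipse. Lebesgue's inequality and \cite[Theorem 8.2]{ATAP} give
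\begin{equation}\label{lebesgue}
\|f-b(\cdot\,;f)\|\le(1+\Lambda)E_d(f),\qquad E_d(f)\le\frac{2\rho^{-d}}{\rho-1}\|f\|_\rho\quad\text{for }f\in\mathcal A_\rho .
\end{equation}

\begin{cor}\label{corGap}
For $\kappa$-well-spaced nodes, let $\vartheta$ be the largest gap between consecutive numbers $\arccos x_i$. The Christoffel weights of any degree $d\le1/(2\vartheta)$ satisfy $\Lambda\le C(\kappa)\ln n$. This includes all $d\le\frac19\sqrt{n/\kappa}$.
\end{cor}

Thus every well-spaced family of nodes allows at least root-exponential convergence with a logarithmic Lebesgue constant.

For functions with only $k$ derivatives, $E_d(f)$ may be much larger than the error $h^k$ that local methods achieve. A localized version of \eqref{weights} recovers this rate too. Fix an integer $\nu\ge2$ and put
\[
u_{ij}:=1+|x_i-x_j|/h_j .
\]
Let $K_j(\cdot,\cdot)$ be the reproducing kernel of $\PP_m$ for the inner product \eqref{inner} with $|\lambda_i|$ replaced by $|\lambda_i|u_{ij}^\nu$. The \emph{localized weights} are
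\begin{equation}\label{locWeights}
w_i:=\lambda_i\sum_{j=0}^n\tilde q_j(x_i),\qquad\text{where}\qquad \tilde q_j(t):=\sum_{i=0}^n|\lambda_i|\,u_{ij}^{-\nu}K_j(t,x_i)^2 .
\end{equation}

\begin{thm}\label{thmLocal}
Suppose that the nodes are $\kappa$-well-spaced, $\nu\ge2$, $3\nu<d\le D\le n$ and $n-d$ is even. The localized weights give an interpolant that has no real poles and reproduces $\PP_d$. There are $a$ and $C$, depending only on $\kappa$ and $\nu$, such that, with $A:=\big(D/(D-d+1)\big)^aB_D$, we have $\Lambda\le CA\ln n$ and
\begin{equation}\label{localErr}
\|f-b(\cdot\,;f)\|\le CA\,\ln n\;h^k\,\|f^{(k)}\|\qquad\text{for }f\in C^k[-1,1]\text{ and }1\le k\le\nu .
\end{equation}
\end{thm}

For $d\le1/(2\vartheta)$ and $D=2d$, the proof of Corollary \ref{corGap} shows that $A$ is bounded in terms of $\kappa$ and $\nu$. One set of weights then satisfies both \eqref{lebesgue} and \eqref{localErr} with logarithmic factors. No method has an order better than $h^k$ on $C^k$, as a bump supported in the largest gap shows.

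\subsection{Equally spaced nodes}

When $x_i=-1+2i/n$, the $|\lambda_i|$ are proportional to $\binom ni$. The $p_k$ are then multiples of the Krawtchouk polynomials $\psi_k$ \cite[\S2.82]{SZEGO}, which we normalize by $\psi_0=1$, $\psi_1(t)=t$ and
\begin{equation}\label{kraw}
(n-k)\,\psi_{k+1}(t)+k\,\psi_{k-1}(t)=n\,t\,\psi_k(t).
\end{equation}
Since $\sum_i\binom ni\psi_k(x_i)^2=2^n/\binom nk$, the Christoffel weights are the rational numbers
\begin{equation}\label{equiWeights}
w_i=\frac{(-1)^{n-i}}{2^n}\binom ni\sum_{k=0}^{m}\binom nk\psi_k(x_i)^2 .
\end{equation}
In this case we have explicit constants. Let $P:=2^{1-n}\sum_{k\le m}\binom nk$, which is the probability that a sum of $n$ independent random signs has modulus at least $d$.

\begin{thm}\label{thmEqui}
At equally spaced nodes, for $1\le d\le n$ with $n-d$ even, the weights \eqref{equiWeights} satisfy
\begin{equation}\label{equiBound}
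\Lambda\le\Big(\frac8P-7\Big)(2+\ln n).
\end{equation}
In particular, $\Lambda\le7(2+\ln n)$ for $d\le1+\sqrt n/2$. If $n\ge4$ and $d$ is the largest such degree, then
\[
\|f-b(\cdot\,;f)\|\le\frac{2\rho\,(15+7\ln n)}{\rho-1}\,\rho^{-\sqrt n/2}\,\|f\|_\rho\qquad\text{for all }\rho>1\text{ and }f\in\mathcal A_\rho .
\]
\end{thm}

By \cite{PTK}, the exponent $\sqrt n$ cannot be replaced by a larger power of $n$ while $\Lambda$ grows polynomially. Larger degrees also benefit from \eqref{equiBound}. For $d\approx n/2$, Stirling's formula shows that it grows like $1.14^n$. This is the rate of polynomial least squares \cite{HT}, while \eqref{fhBound} grows like $1.41^n$.

\subsection{Perturbed Chebyshev points and rounding errors}

The next result concerns nodes which are not exactly the Chebyshev points, as in \cite{MASC}. It allows perturbations comparable to the spacing, with no smoothness. For trigonometric interpolation on grids perturbed in this way, the bound on $\Lambda$ in \cite{AT} is a power of $n$.

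\begin{cor}\label{corCheb}
Let $0\le\alpha<1/2$, $0<\eta<1$ and $x_i=-\cos\big((i+s_i)\pi/n\big)$, where $|s_i|\le\alpha$ and $s_0=s_n=0$. The Christoffel weights of any degree $d\le(1-\eta)n$ satisfy $\Lambda\le C(\alpha,\eta)\ln n$.
\end{cor}

With the largest such $d$, the error for $f\in\mathcal A_\rho$ is $O(\rho^{-(1-\eta)n}\ln n)$.

A small $\Lambda$ also makes the usual evaluation of \eqref{main} backward stable, by an argument of Mascarenhas and Camargo \cite{MC} that we recall. Write $b(t;f)=\sum_i\beta_i(t)f(x_i)$. Suppose that errors in the stored weights and in the arithmetic change each term of the two sums in \eqref{main} by a relative amount at most $\theta$, with $\theta\Lambda\le1/2$. The computed value is then
\[
\sum_i\beta_i(t)f(x_i)(1+\epsilon_i)\Big/\Big(1+\sum_i\beta_i(t)\epsilon_i'\Big),\qquad|\epsilon_i|,|\epsilon_i'|\le\theta .
\]
This is the exact value for data with relative perturbations at most $4\theta\Lambda$. We do not analyze the rounding errors made in computing the weights.

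\section{There is little room for improvement}\label{secLimits}

We discuss three issues: whether another kind of method can do better, whether the logarithm is needed, and what happens when the nodes are not well spaced.

\subsection{Comparison with arbitrary methods}

A \emph{method} is any map $\Phi:\RR^{n+1}\to C[-1,1]$, applied to the samples $f(x_i)$. It need not be linear or continuous, and it need not interpolate.

\begin{thm}\label{thmAll}
Given $\kappa\ge1$, $\rho>1$ and $0<\eta<1$, there are $C$ and $\tau_0>0$ with the following property. Suppose that the nodes are $\kappa$-well-spaced and that, for some $K$ and $0<\tau\le\tau_0$, a method $\Phi$ satisfies
\[
\|\Phi(y)\|\le K\max_i|y_i|\qquad\text{and}\qquad\|f-\Phi(f(x_0),\dots,f(x_n))\|\le\tau\|f\|_\rho
\]
for all $y\in\RR^{n+1}$ and $f\in\mathcal A_\rho$. Then, for some $d$, the Christoffel weights satisfy
\[
\Lambda\le CK\ln n\qquad\text{and}\qquad\|f-b(\cdot\,;f)\|\le CK\ln n\;\tau^{1-\eta}\|f\|_\rho\quad\text{for all }f\in\mathcal A_\rho .
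\]
\end{thm}

\subsection{The logarithm is needed}

At equally spaced nodes $B_D$ is bounded when $D/\sqrt n$ is small. The next lemma shows that the factor $\ln n$ in \eqref{mainBound} cannot be removed. It also shows that, for $d\le1+\sqrt n/2$, the weights \eqref{equiWeights} minimize $\Lambda$ up to a constant factor, even among weights with no accuracy requirement.

\begin{lem}\label{lemLog}
At equally spaced nodes, all nonzero real weights give $\Lambda\ge\frac14\ln(2n+1)$.
\end{lem}

\subsection{Problems with clustered nodes}

Without \eqref{ws}, the Christoffel weights remain optimal up to a factor that depends on the smallest gap. If that gap is at least a fixed power of $1/n$, then $\Lambda$ has the same exponential rate of growth as $B_d$.

\begin{thm}\label{thmAny}
For arbitrary nodes with smallest gap $\delta$, the Christoffel weights of degree $d$ satisfy
\[
B_d\le\Lambda\le200\,\delta^{-2}(1+\ln n)\,B_d .
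\]
\end{thm}

Some dependence on the spacing is necessary, whatever real weights we use.

\begin{lem}\label{lemPairs}
Fix $N\ge2$. Take as nodes the points $-\cos(i\pi/N)$, for $0\le i\le N$, together with the points $\delta-\cos(i\pi/N)$, for $0<i<N$, where $\delta>0$ is small. Then $B_D\le2$ for $D\le N/\pi$. However, the least Lebesgue constant of a formula \eqref{main} that reproduces $\PP_2$ tends to infinity as $\delta\to0$.
\end{lem}

\section{Conclusions and future work}\label{secEnd}

At well-spaced nodes, suitable weights make the second barycentric formula nearly as accurate and as stable as the samples allow. The exponential growth in \eqref{fhBound} comes from the particular weights, and it is not a feature of the formula. Our results are theoretical, and we made no attempt to optimize the constants in Theorems \ref{thmMain} and \ref{thmLocal}. Three questions remain: how to compute the weights quickly and accurately at general nodes, whether \eqref{localErr} can hold for all $k$ with one set of weights, and whether a bounded ratio of adjacent gaps can replace \eqref{ws} for some other choice of weights.

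\appendix
\section{Proofs}

\subsection{Notation and conventions}

The letter $C$ denotes constants that depend only on $\kappa$ and on the exponents $\nu$, $s$ and $L$ in the statement being proved. We write $g_i$ for the distance from $x_i$ to the nearest other node, and
\[
R:=\frac{D}{D-d+1}\ge1,\qquad Q(t):=\sum_{i=0}^n\frac{w_i}{t-x_i},\qquad\beta_i(t):=\frac{w_i}{(t-x_i)Q(t)} .
\]
Then $\Lambda$ is the supremum of $\Lambda(t):=\sum_i|\beta_i(t)|$ over $[-1,1]$.

Unless we say otherwise, $t\in[-1,1]$ is not a node and $x_j$ is a node nearest to $t$. Thus
\begin{equation}\label{nearest}
|t-x_j|\le h_j/2\qquad\text{and}\qquad|t-x_i|\ge|x_i-x_j|/2 .
\end{equation}
Since $\sum_i\beta_i(t)=1$, we have $|\beta_j(t)|\le1+\sum_{i\ne j}|\beta_i(t)|$, and so
\begin{equation}\label{star}
\Lambda(t)\le1+\frac{4\max_i|w_i|}{|Q(t)|}\sum_{i\ne j}\frac1{|x_i-x_j|}.
\end{equation}
For $\kappa$-well-spaced nodes the last sum is at most $2\kappa(1+\ln n)/h_j$.

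We use the Bernstein--Walsh inequality: if $p\in\PP_D$ and $\zeta\in\mathbb C$, then
\[
|p(\zeta)|\le\|p\|\,\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^D .
\]

\subsection{An overview of the proofs of Theorems \ref{thmMain} and \ref{thmLocal}}

In view of \eqref{star}, we need a lower bound on $|Q(t)|$. For the Christoffel weights $Q=q_m/\ell$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
r(t)^2\le q_m(t)\,\langle r,r\rangle\qquad\text{for all }r\in\PP_m .
\end{equation}
It is therefore enough to find, for each $t$, one polynomial $r\in\PP_m$ with $r(t)^2=|\ell(t)|$ and small norm. We build it from $d+1$ nodes at which polynomial interpolation is stable at the point $t$.

For a set $S$ of $d+1$ indices, we write
\[
\ell_S(x):=\prod_{i\in S}(x-x_i)\qquad\text{and}\qquad a_i:=\frac{\ell_S(t)}{\ell_S'(x_i)(t-x_i)}\quad\text{for }i\in S .
\]
The $a_i$ are the values at $t$ of the Lagrange polynomials of these nodes. A standard duality argument provides good sets $S$.

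\begin{lem}\label{lemLP}
For any positive $\omega_0,\dots,\omega_n$ there is a set $S$ of $d+1$ indices with
\[
\sum_{i\in S}\omega_i|a_i|=\max\{|p(t)|:p\in\PP_d,\ |p(x_i)|\le\omega_i\text{ for all }i\}.
\]
\end{lem}

There are $2m$ nodes outside $S$. We take every other one as a zero of $r$, so that $r$ is an approximate square root of $\ell/\ell_S$. The following lemma, which is the key step, controls the error in this square root.

\begin{lem}\label{lemRoot}
Consider arbitrary nodes, a set $S$ of $d+1$ indices, an integer $0\le s<d$ and a complex number $z$ with real part $t$ and imaginary part $\gamma>0$. There is $r\in\PP_m$ with $r(t)^2=|\ell(t)|$ and
\[
\sum_{i=0}^n|\lambda_i|\,|z-x_i|^s\,r(x_i)^2\le\frac3\gamma\sum_{i\in S}|a_i|\,|z-x_i|^{s+2}\Big(1+\frac{|z-x_i|}{g_i}\Big).
\]
\end{lem}

At well-spaced nodes, the factors that multiply $|a_i|$ grow only polynomially with the distance from $t$, by the next lemma.

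\begin{lem}\label{lemSpacing}
If the nodes are $\kappa$-well-spaced, then $g_i\ge h_i/\kappa$ and $|x_i-x_j|\le|i-j|^\kappa h_j$ for all $i$ and $j$.
\end{lem}

A small increase in the degree absorbs this growth.

\begin{lem}\label{lemLoc}
Suppose that the nodes are $\kappa$-well-spaced, $L\ge1$ is an integer and $1\le d\le D\le n$. If $p\in\PP_d$ and $|p(x_i)|\le u_{ij}^L$ for all $i$, then $|p(t)|\le CR^{2L}B_D$.
\end{lem}

Together, these four lemmas give the polynomial we need.

\begin{lem}\label{lemPeak}
Suppose that the nodes are $\kappa$-well-spaced and $s$ is an integer with $0\le s<d\le D\le n$. Let $L:=s+2+\lceil\kappa\rceil$. There is $r\in\PP_m$ with
\[
r(t)^2=|\ell(t)|\qquad\text{and}\qquad\sum_{i=0}^n|\lambda_i|\,u_{ij}^s\,r(x_i)^2\le C\,h_j\,R^{2L}B_D .
\]
\end{lem}

\subsection{Proof of Theorem \ref{thmMain}}

The lower bound holds because $\PP_d$ is reproduced. Lemma \ref{lemPeak} with $s=0$ and \eqref{cs} give
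\[
\frac1{|Q(t)|}=\frac{r(t)^2}{q_m(t)}\le\langle r,r\rangle\le C\,h_j\,R^{2\lceil\kappa\rceil+4}B_D .
\]
Since $|w_i|\le1/2$, the upper bound follows from \eqref{star}. \qed

\subsection{Proof of Theorem \ref{thmLocal}}

For each index $l$, each $r\in\PP_m$ and each real $t$, the reproducing property and the Cauchy--Schwarz inequality give
\begin{equation}\label{csLocal}
r(t)^2=\Big(\sum_i|\lambda_i|u_{il}^\nu K_l(t,x_i)r(x_i)\Big)^2\le\tilde q_l(t)\sum_i|\lambda_i|u_{il}^{3\nu}r(x_i)^2 .
\end{equation}
Taking $r=1$ shows that $\tilde q_l>0$ on $\RR$. Since $\tilde q_l\in\PP_{n-d}$, Lemma \ref{lemBasic} applies, and $Q=\sum_l\tilde q_l/\ell$. Now use \eqref{csLocal} with $l=j$ and Lemma \ref{lemPeak} with $s=3\nu$. With $a:=2(3\nu+2+\lceil\kappa\rceil)$ we obtain
\begin{equation}\label{qLocal}
1/|Q(t)|\le C\,h_j\,A .
\end{equation}

The number $|\lambda_i|u_{il}^\nu K_l(x_i,x_i)$ is a diagonal entry of an orthogonal projection, so it is at most $1$. Also $u_{il}\ge1+|i-l|/\kappa$ by \eqref{ws}. Using the reproducing property again, we get
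\begin{equation}\label{mass}
\sum_i|\lambda_i|u_{il}^\nu\,\tilde q_l(x_i)=\sum_i|\lambda_i|u_{il}^{-\nu}K_l(x_i,x_i)\le\sum_iu_{il}^{-2\nu}\le C .
\end{equation}
Hence $|w_i|\le C\sum_lu_{il}^{-\nu}\le C$, because $\nu\ge2$. The bound on $\Lambda$ follows from \eqref{star} and \eqref{qLocal}.

In terms of divided differences, the error is
\begin{equation}\label{errFormula}
f(t)-b(t;f)=\frac1{Q(t)}\sum_{l=0}^nT_l,\qquad T_l:=\sum_i\lambda_i\,\tilde q_l(x_i)\,f[t,x_i].
\end{equation}
Let $\pi_l\in\PP_{k-1}$ be the Taylor polynomial at $x_l$ of the function $x\mapsto f[t,x]$. Since $\tilde q_l\pi_l\in\PP_{n-1}$, we have $\sum_i\lambda_i\tilde q_l(x_i)\pi_l(x_i)=0$. Therefore
\[
T_l=\sum_{i\ne l}\lambda_i\,\tilde q_l(x_i)\,(x_i-x_l)^k\,f[t,x_l,\dots,x_l,x_i],
\]
where $x_l$ is repeated $k$ times. The last divided difference is the difference of two divided differences of order $k$, divided by the diameter of $\{t,x_l,x_i\}$. Each of these two is at most $\|f^{(k)}\|$ in modulus.

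By \eqref{nearest} and \eqref{ws}, the diameter is at least $|l-j|h_j/(2\kappa)$ when $l\ne j$, and at least $h_j/\kappa$ when $l=j$. Moreover, $|x_i-x_l|^k\le h^ku_{il}^\nu$. So \eqref{mass} yields
\[
|T_l|\le\frac{C\,h^k\,\|f^{(k)}\|}{(1+|l-j|)\,h_j}.
\]
Summing over $l$ and using \eqref{qLocal} and \eqref{errFormula}, we obtain \eqref{localErr}. \qed

\subsection{Proof of Theorem \ref{thmEqui}}

We compare $q_m$ with the denominator of Berrut's interpolant, using a discrete version of Sonin's method \cite[\S7.31]{SZEGO}. Up to a factor that does not depend on $k$ or $t$, the polynomial $q_k(t)$ equals
\[
S_k:=\sum_{l=0}^k\binom nl\psi_l(t)^2 .
\]
Let $M:=\lfloor(n-1)/2\rfloor\ge m$ and $M':=n-1-M=\lfloor n/2\rfloor$. By \eqref{dual}, the polynomial $(q_M+q_{M'})/2\in\PP_n$ gives the weights $(-1)^{n-i}/2$. These are Berrut's weights, and their Lebesgue constant is at most $2+\ln n$ \cite{BOS}. Since our weights satisfy $|w_i|\le1/2$, we get
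\begin{equation}\label{compare}
\Lambda(t)\le\frac{S_M+S_{M'}}{2S_m}\,(2+\ln n).
\end{equation}

Each $\psi_k$ is even or odd, so we may assume that $0\le t<1$. We omit the argument $t$ and define
\[
e_k:=\psi_k^2+\frac{(\psi_{k+1}-t\psi_k)^2}{1-t^2}=\psi_{k+1}^2+\frac{(\psi_k-t\psi_{k+1})^2}{1-t^2}=\frac{\psi_k^2+\psi_{k+1}^2-2t\psi_k\psi_{k+1}}{1-t^2}.
\]
By \eqref{kraw}, $(n-k)(\psi_{k+1}-t\psi_k)=-k(\psi_{k-1}-t\psi_k)$. Hence $e_k\le e_{k-1}$ for $1\le k\le n/2$, and $\psi_k^2\le e_m$ for $m<k\le M'$. The sums $\sum_{k\le M}\binom nk$ and $\sum_{k\le M'}\binom nk$ add up to $2^n$, and $\sum_{k\le m}\binom nk=2^{n-1}P$. It follows that
\begin{equation}\label{tail}
\tfrac12(S_M+S_{M'})\le S_m+2^{n-1}(1-P)\,e_m .
\end{equation}

To bound $e_m$, let $c_k:=\binom{n-1}k$, $c_{-1}:=0$ and $\Gamma:=\sum_{k\le m}c_k$. Then $\binom nk=c_k+c_{k-1}$, so $2^{n-1}P\le2\Gamma$. The recurrence \eqref{kraw} becomes
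\begin{equation}\label{sym}
c_k\psi_{k+1}+c_{k-1}\psi_{k-1}=t\binom nk\psi_k .
\end{equation}
Multiplying \eqref{sym} by $\psi_k$ and summing over $0\le k\le m$ gives
\[
2\sum_{k\le m}c_k\psi_k\psi_{k+1}=tS_m+c_m\psi_m\psi_{m+1}.
\]
We also have $\sum_{k\le m}c_k(\psi_k^2+\psi_{k+1}^2)=S_m+c_m\psi_{m+1}^2$. Therefore
\begin{equation}\label{virial}
\Gamma e_m\le\sum_{k\le m}c_ke_k=S_m+\psi_{m+1}\,\frac{c_m(\psi_{m+1}-t\psi_m)}{1-t^2}.
\end{equation}
Summing \eqref{sym} itself over $0\le k\le m$ gives
\[
c_m(\psi_{m+1}-t\psi_m)=-(1-t)\Big(\sum_{k<m}\binom nk\psi_k+c_{m-1}\psi_m\Big).
\]
In the last parenthesis, the coefficient of $\psi_k$ lies in $[0,\binom nk]$ and the coefficients add up to at most $2\Gamma$. By the Cauchy--Schwarz inequality, its modulus is at most $\sqrt{2\Gamma S_m}$.

Since $|\psi_{m+1}|\le\sqrt{e_m}$ and $t\ge0$, \eqref{virial} shows that $y:=\sqrt{\Gamma e_m/S_m}$ satisfies $y^2\le1+\sqrt2\,y$. Thus $y<2$ and
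\[
e_m\le\frac{4S_m}\Gamma\le\frac{8S_m}{2^{n-1}P}.
\]
With \eqref{compare} and \eqref{tail}, this proves \eqref{equiBound}.

A sum of $n$ random signs takes $d-1$ values of modulus less than $d$. Each has probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le\sqrt{2/(\pi n)}$. If $d-1\le\sqrt n/2$, then $P>0.6$ and $8/P-7<7$. For $n\ge4$, the largest such $d$ with the parity of $n$ is positive and exceeds $\sqrt n/2-1$. The error bound now follows from \eqref{lebesgue}. \qed

\subsection{Proofs of Theorems \ref{thmAll} and \ref{thmAny} and of the corollaries}

{\bf Proof of Theorem \ref{thmAll}.} The first step is the argument of \cite{PTK}. Let $D$ be the largest integer with $\tau\rho^D\le1/2$, and choose $\tau_0$ so that $(1-\eta)D\ge2$. For $p\in\PP_D$ we have $\|p\|_\rho\le\rho^D\|p\|$, and so
\[
\|p\|\le K\max_i|p(x_i)|+\tfrac12\|p\| .
\]
This excludes $p=\ell$. Hence $D\le n$ and $1\le B_D\le2K$.

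Choose $d$ with the parity of $n$ and $(1-\eta)D-2<d\le(1-\eta)D$. Then $d\ge1$ and $R\le1/\eta$, so Theorem \ref{thmMain} gives the bound on $\Lambda$. Since $\rho^{-D}<2\rho\tau$, we have $\rho^{-d}\le\rho^2(2\rho\tau)^{1-\eta}$, and \eqref{lebesgue} gives the bound on the error. \qed

{\bf Proof of Theorem \ref{thmAny}.} Lemma \ref{lemLP} with $\omega_i=1$ gives $S$ with $\sum_{i\in S}|a_i|\le B_d$. Apply Lemma \ref{lemRoot} with $s=0$ and $\gamma=1$. Since $|z-x_i|\le\sqrt5$ and $\delta\le1$, \eqref{cs} yields
\[
1/|Q(t)|\le15\,(1+\sqrt5/\delta)\,B_d\le49\,B_d/\delta .
\]
The sum in \eqref{star} is at most $2(1+\ln n)/\delta$, and $|w_i|\le1/2$. Thus $\Lambda\le1+196\,\delta^{-2}(1+\ln n)B_d$. The lower bound holds because $\PP_d$ is reproduced. \qed

{\bf Proof of Corollary \ref{corGap}.} Every angle in $[0,\pi]$ lies within $\vartheta/2$ of some $\arccos x_i$. Bernstein's inequality for $p(\cos\theta)$ gives $\|p\|\le\max_i|p(x_i)|+D\vartheta\|p\|/2$ for $p\in\PP_D$. Hence
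\begin{equation}\label{bern}
B_D\le2\qquad\text{whenever }D\vartheta\le1 .
\end{equation}
As $n\vartheta\ge\pi$, we may take $D=2d$ in Theorem \ref{thmMain}, and then $R\le2$.

For every $j$ there is an $i$ with $|i-j|\ge n/2$, so \eqref{ws} gives $h\le4\kappa/n$. Moreover, $h\ge2\sin^2(\vartheta/2)\ge2\vartheta^2/\pi^2$. It follows that $2\vartheta\le2\pi\sqrt{2\kappa/n}<9\sqrt{\kappa/n}$. \qed

{\bf Proof of Corollary \ref{corCheb}.} Let $\theta_i:=(i+s_i)\pi/n$ and $c:=1-2\alpha$. Then $|\theta_i-\theta_j|\ge c\pi|i-j|/n$. For $i\ne j$ we have
\[
|x_i-x_j|=2\sin\frac{\theta_i+\theta_j}2\,\sin\frac{|\theta_i-\theta_j|}2\ge2\max\Big\{\frac{\sin\theta_j}2,\frac cn\Big\}\frac{c\,|i-j|}n .
\]
Consecutive angles differ by at most $2\pi/n$, so $h_j\le2\pi^2(\sin\theta_j+1/n)/n$. Thus \eqref{ws} holds with $\kappa=4\pi^2/c^2$.

We now use a theorem of Duffin and Schaeffer \cite{DS}. Let $(v_k)_{k\in\mathbb Z}$ be real numbers with $|v_k-k|\le\alpha$ and $|v_k-v_l|\ge c>0$ for $k\ne l$. If $F$ is entire of exponential type at most $\sigma<\pi$ and $|F(v_k)|\le1$ for all $k$, then $|F|$ is bounded on $\RR$ by a constant that depends only on $\alpha$, $c$ and $\sigma$.

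Extend $s_k$ to an odd sequence of period $2n$ and put $v_k:=k+s_k$. Take $D:=\lfloor(1-\eta/2)n\rfloor$ and $F(v):=p(-\cos(\pi v/n))$, with $p\in\PP_D$. The theorem gives $B_D\le C(\alpha,\eta)$. Since $d\le D$ and $R\le2/\eta$, Theorem \ref{thmMain} completes the proof. \qed

\subsection{Proofs of the lemmas}

{\bf Proof of Lemma \ref{lemBasic}.} Partial fractions give $Q=q/\ell$. So $b(\cdot\,;f)$ is the quotient by $q$ of the polynomial in $\PP_n$ that interpolates $qf$. This quotient has no real poles and interpolates $f$. It equals $f$ when $f\in\PP_d$, because then $qf\in\PP_n$.

Consider the two subspaces of $\RR^{n+1}$ formed by the vectors
\[
\big(|\lambda_i|^{1/2}p(x_i)\big)_i\ \text{ with }p\in\PP_k\qquad\text{and}\qquad\big((-1)^i|\lambda_i|^{1/2}\tilde p(x_i)\big)_i\ \text{ with }\tilde p\in\PP_{n-1-k}.
\]
They are orthogonal, because the $\lambda_i$ alternate in sign and $\sum_i\lambda_ip(x_i)\tilde p(x_i)=0$ when $p\tilde p\in\PP_{n-1}$. Their dimensions add up to $n+1$, so the orthogonal projections onto them add up to the identity. The diagonal of this matrix identity is \eqref{dual}. Finally, $m\le n-1-m$, with equality when $d=1$, and $q_k$ increases with $k$. \qed

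{\bf Proof of Lemma \ref{lemLog}.} By an affine change of variable we may take $x_i=i$. Let $t_l:=l+1/2$ for $0\le l<n$. If $\Lambda$ is finite, then $Q$ has no zero between the nodes, and it changes sign across each node. Thus
\[
\sum_l|Q(t_l)|=\Big|\sum_iw_i\sum_l\frac{(-1)^l}{t_l-i}\Big|\le4\sum_i|w_i| ,
\]
since the terms on each side of $i$ form an alternating sum of modulus at most $2$. On the other hand,
\[
\Lambda\sum_l|Q(t_l)|\ge\sum_i|w_i|\sum_l\frac1{|t_l-i|}\ge\sum_i|w_i|\sum_{l=0}^{n-1}\frac1{l+1/2}\ge\ln(2n+1)\sum_i|w_i| .
\]
The lemma follows from these two inequalities. \qed

{\bf Proof of Lemma \ref{lemPairs}.} The bound on $B_D$ follows from \eqref{bern}. Here $n=2N-1$. Suppose that, along a sequence $\delta\to0$, there are weights that reproduce $\PP_2$ with bounded $\Lambda$.

Reproducing $t$ and $t^2$ means that $\sum_iw_i=\sum_iw_ix_i=0$, so $q:=\ell Q$ has degree at most $2N-3$. This polynomial has no zero in $[-1,1]$, and we scale it so that $q>0$ there and $\|q\|=1$. A subsequence converges to a nonzero $q^*\in\PP_{2N-3}$ that is nonnegative on $[-1,1]$.

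The zeros of $q^*$ in $(-1,1)$ are at least double. Hence $q^*(x^*)>0$ at one of the $N-1$ interior Chebyshev points $x^*$. For the node $x_i=x^*$ we have $|\lambda_i|\to\infty$. If $t\in[-1,1]$ is fixed and is not one of the Chebyshev points, then
\[
|\beta_i(t)|=\frac{|\lambda_i|\,q(x_i)\,|\ell(t)|}{|t-x_i|\,q(t)}\to\infty ,
\]
which is a contradiction. \qed

{\bf Proof of Lemma \ref{lemLP}.} By linear programming duality, the maximum equals the minimum of $\sum_i\omega_i|a_i|$ over all vectors $a\in\RR^{n+1}$ with $\sum_ia_ip(x_i)=p(t)$ for every $p\in\PP_d$. There are $d+1$ equality constraints, so some minimizer is supported on a set $S$ of $d+1$ indices. Testing the constraints on the Lagrange polynomials of $S$ identifies its entries. \qed

{\bf Proof of Lemma \ref{lemRoot}.} Let $y_1<\dots<y_{2m}$ be the nodes whose indices are not in $S$, and put
\[
U(x):=\prod_{k=1}^m(x-y_{2k-1}),\qquad V(x):=\prod_{k=1}^m(x-y_{2k}),\qquad H:=U/V .
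\]
Then $\ell=\ell_SUV$. After exchanging the names of $U$ and $V$ if necessary, we have $|H(z)|\le|H(t)|$.

Below, $y$ runs over the zeros of $V$. The zeros of $U$ and $V$ interlace, so all the residues of $H$ have the same sign:
\[
H(x)=1\pm\sum_y\frac{\mu_y}{x-y},\qquad\mu_y=\Big|\frac{U(y)}{V'(y)}\Big| .
\]
Taking the imaginary part at $z$, we get
\begin{equation}\label{herglotz}
\sum_y\frac{\mu_y}{|z-y|^2}\le\frac{|H(t)|}\gamma .
\end{equation}
For $i\in S$, let $G_i:=1+|z-x_i|/g_i$. The triangle inequality gives $|z-y|\le G_i|x_i-y|$. With \eqref{herglotz} and $|z-x_i|\ge\gamma$, we obtain
\begin{equation}\label{hAtS}
|H(x_i)|\le|H(z)|+|z-x_i|\sum_y\frac{\mu_y}{|x_i-y|\,|z-y|}\le\frac{2\,|H(t)|\,|z-x_i|\,G_i}\gamma .
\end{equation}

Define $r:=|\ell_S(t)/H(t)|^{1/2}\,U$, so that $r(t)^2=|\ell(t)|$, and let
\[
W:=\sum_{i\in S}|a_i|\,|z-x_i|^{s+2}G_i .
\]
We must show that $\sum_i|\lambda_i||z-x_i|^sr(x_i)^2\le3W/\gamma$. The zeros of $U$ contribute nothing to this sum. For $i\in S$,
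\[
|\lambda_i|\,r(x_i)^2=|a_i|\,|t-x_i|\,\frac{|H(x_i)|}{|H(t)|},
\]
so by \eqref{hAtS} these nodes contribute at most $2W/\gamma$.

At a zero $y$ of $V$ we have
\[
\frac{r(y)^2}{|\ell'(y)|}=\frac{\mu_y}{|H(t)|}\,\Big|\frac{\ell_S(t)}{\ell_S(y)}\Big| .
\]
Since $s+1<\deg\ell_S$, partial fractions give
\[
(y-z)^{s+1}\,\frac{\ell_S(t)}{\ell_S(y)}=\sum_{i\in S}a_i\,\frac{(t-x_i)(x_i-z)^{s+1}}{y-x_i}.
\]
Multiplying by $y-z$ and using $|z-y|\le G_i|x_i-y|$, we find that $|z-y|^{s+2}|\ell_S(t)/\ell_S(y)|\le W$. By \eqref{herglotz}, the zeros of $V$ contribute at most
\[
\frac W{|H(t)|}\sum_y\frac{\mu_y}{|z-y|^2}\le\frac W\gamma .
\]
The proof includes the case $m=0$, in which $H=1$ and the sums over $y$ are empty. \qed

{\bf Proof of Lemma \ref{lemSpacing}.} The first claim is \eqref{ws} for adjacent nodes. For the second, let $X_N:=x_{j+N}-x_j$. Then $X_1\le h_j$, and \eqref{ws} gives $X_{N+1}-X_N\le h_{j+N}\le\kappa X_N/N$. Hence $X_{N+1}\le(1+1/N)^\kappa X_N$, and so $X_N\le N^\kappa h_j$. The case $i<j$ is symmetric. \qed

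{\bf Proof of Lemma \ref{lemLoc}.} If $n<L$, then all the $u_{ij}$ are at most $C$ by Lemma \ref{lemSpacing}, and the claim follows from \eqref{defB}. So we assume that $n\ge L$. Put
\[
\Delta_k:=\frac{\sqrt{1-t^2}}k+\frac1{k^2}\qquad\text{and}\qquad N:=1+\Big\lfloor\frac{D-d}L\Big\rfloor .
\]
Then $d+L(N-1)\le D$ and $(D-d+1)/L\le N\le D$. In particular, $\Delta_N\le L^2R^2\Delta_D$.

We first localize $p$ with the Fej\'er kernel $F(v):=\sin^2(Nv/2)/\big(N\sin(v/2)\big)^2$. Write $t=\cos\theta_0$ and $x=\cos\theta$, with $\theta_0,\theta\in[0,\pi]$. The formula
\[
\varphi(\cos\theta):=\frac{F(\theta-\theta_0)+F(\theta+\theta_0)}{1+F(2\theta_0)}
\]
defines $\varphi\in\PP_{N-1}$ with $\varphi(t)=1$. We have $0\le F\le1$ and
\[
\sin\frac{\theta+\theta_0}2\ge\sin\frac{|\theta-\theta_0|}2\ge\frac{|\theta-\theta_0|}\pi ,
\]
so $|\varphi(x)|\le C(1+N|\theta-\theta_0|)^{-2}$. Taylor's theorem gives $|x-t|\le|\theta-\theta_0|\sin\theta_0+|\theta-\theta_0|^2/2$, and hence $1+|x-t|/\Delta_N\le(1+N|\theta-\theta_0|)^2$. Therefore
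\[
|\varphi(x)|\le\frac{C}{1+|x-t|/\Delta_N}\qquad\text{on }[-1,1].
\]

Let $\tilde p:=p\,\varphi^L\in\PP_D$, so that $\tilde p(t)=p(t)$. By \eqref{nearest},
\[
u_{ij}\le2\max\{1,\Delta_N/h_j\}\,(1+|x_i-t|/\Delta_N).
\]
Thus $|\tilde p(x_i)|\le C\max\{1,\Delta_N/h_j\}^L$ for all $i$, and \eqref{defB} gives
\begin{equation}\label{global}
\|\tilde p\|\le C\,R^{2L}B_D\,\max\{1,\Delta_D/h_j\}^L .
\end{equation}
If $\Delta_D\le h_j$, the lemma is proved.

Suppose that $h_j<\Delta_D$. Choose $L$ consecutive nodes that include $x_j$, and let $I\in\PP_{L-1}$ interpolate $\tilde p$ at them. By Lemma \ref{lemSpacing}, these nodes lie within $C_1h_j$ of $t$ and are at least $h_j/C_1$ apart, where $C_1$ depends only on $\kappa$ and $L$. At these nodes $|\tilde p(x_i)|\le Cu_{ij}^L\le C$. Hence $|I(t)|\le C$.

Now let $\zeta\in\mathbb C$ satisfy $|\zeta-t|\le(C_1+1)\Delta_D$, so that $|\zeta^2-t^2|\le C\Delta_D$. For a suitable choice of the square root,
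\[
\big|\sqrt{\zeta^2-1}-\sqrt{t^2-1}\big|\le C\min\Big\{\sqrt{\Delta_D},\ \frac{\Delta_D}{\sqrt{1-t^2}}\Big\}\le\frac CD .
\]
Since $|t\pm\sqrt{t^2-1}|=1$, the Bernstein--Walsh inequality gives $|\tilde p(\zeta)|\le C\|\tilde p\|$. By Cauchy's estimate, $|\tilde p^{(L)}(x)|\le C\Delta_D^{-L}\|\tilde p\|$ for $|x-t|\le C_1h_j$. The remainder formula for interpolation and \eqref{global} then yield
\[
|p(t)|\le|I(t)|+C\,(h_j/\Delta_D)^L\,\|\tilde p\|\le C+CR^{2L}B_D .
\]
This proves the lemma, because $R\ge1$ and $B_D\ge1$. \qed

{\bf Proof of Lemma \ref{lemPeak}.} Lemma \ref{lemLP} with $\omega_i=u_{ij}^L$ and Lemma \ref{lemLoc} give a set $S$ with
\[
\sum_{i\in S}|a_i|\,u_{ij}^L\le CR^{2L}B_D .
\]
Apply Lemma \ref{lemRoot} to this set with $\gamma=h_j$. By \eqref{nearest},
\[
h_ju_{ij}/3\le|z-x_i|\le2h_ju_{ij}\qquad\text{for all }i.
\]
For $i\ne j$, \eqref{ws} and Lemma \ref{lemSpacing}, with the roles of $i$ and $j$ exchanged in the latter, give
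\[
h_ju_{ij}\le(1+\kappa)|x_i-x_j|\le C|i-j|^\kappa g_i\le Cu_{ij}^\kappa\,g_i .
\]
For $i=j$ we have $h_ju_{jj}=h_j\le\kappa g_j$. Therefore $1+|z-x_i|/g_i\le Cu_{ij}^\kappa$ for all $i$, and Lemma \ref{lemRoot} yields
\[
h_j^s\sum_{i=0}^n|\lambda_i|\,u_{ij}^s\,r(x_i)^2\le C\,h_j^{s+1}\sum_{i\in S}|a_i|\,u_{ij}^{s+2+\kappa}\le C\,h_j^{s+1}R^{2L}B_D .
\]
Dividing by $h_j^s$ completes the proof. \qed

\end{document}
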